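# Semismoothness of Inverse Functions in Banach Spaces, with Applications to Generalized Equations and the Moreau-Yosida Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a Lipschitz homeomorphism between open subsets of arbitrary Banach spaces and its inverse are semismooth at corresponding points, with the same order. Semismoothness is measured by Clarke's directional derivative, and directional differentiability is taken uniformly in the direction. The finite dimensional case is the theorem of Meng, Sun and Zhao. Newton differentiability on an open set also passes to inverse functions, and to Lipschitz implicit functions with an error bound, if the space of the unknown is complemented in its bidual. No derivative is assumed invertible, and an example in $\ell^2$ shows that an everywhere invertible Newton derivative need not exist. Among spaces with a Schauder basis, the bidual condition is necessary for this implicit function theorem. In Hilbert spaces, we apply the results to strongly regular generalized equations, and we show that the proximal mapping of a lower semicontinuous proper convex function is semismooth at a point exactly when the projector onto the epigraph is semismooth at an associated point.

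**Keywords:** Semismooth, Newton Derivative, Inverse Function, Generalized Equations, Moreau-Yosida Regularization

## 1 Introduction

This paper concerns the semismoothness of inverse and implicit functions in spaces of any dimension. Two problems motivate it. Let $X$ and $Y$ be real Hilbert spaces, $U$ a Banach space, and $K\subseteq Y$ a closed convex set with normal cone mapping $N_K$ and metric projector $\Pi_K$. Given $F:X\times U\to X$ and $G:X\times U\to Y$, the first problem is the generalized equation

$$F(x,u)+J_xG(x,u)^*\lambda=0,\qquad \lambda\in N_K(G(x,u)),$$

where $J_xG$ is the partial derivative in $x$. Its solutions are the zeros of

$$H(x,\lambda,u):=\begin{bmatrix}F(x,u)+J_xG(x,u)^*\lambda\\ G(x,u)-\Pi_K[G(x,u)+\lambda]\end{bmatrix}.\tag{1.1}$$

The second is the Moreau-Yosida regularization of a lower semicontinuous proper convex function $f$ on $X$, defined for $\varepsilon>0$ by

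$$\hat f_\varepsilon(u):=\min_{x\in X}\Big\{f(x)+\frac{\varepsilon}{2}\|u-x\|^2\Big\}.\tag{1.2}$$

In both problems one asks whether the solution depends semismoothly on $u$.

In finite dimensions, Meng, Sun and Zhao [14] treated both problems by proving that pointwise semismoothness passes from a Lipschitz homeomorphism to its inverse. Gowda [8] and Pang, Sun and Sun [17] had studied maps that are semismooth on an open set. The finite dimensional theory has since been extended to multifunctions by Gfrerer and Outrata [6, 7] and by Benko and Mehlitz [2].

The proof in [14] rests on Rademacher's theorem and on the invertibility of the limiting Jacobians. Neither is available in infinite dimensions. There one works with Newton derivatives [3, 9, 11, 22], and the implicit function theorems known to us, notably that of Kruse [12], assume that these derivatives have uniformly bounded inverses.

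We remove both the dimension restriction of [14] and this invertibility assumption. The second step is not a matter of choosing a better derivative. We construct a Newton differentiable Lipschitz homeomorphism of $\ell^2$ none of whose Newton derivatives is everywhere invertible. We also show that, for Newton differentiability, the implicit function theorem holds in a space with a Schauder basis exactly when that space is complemented in its bidual.

Section 2 contains the inverse and implicit function theorems, and Section 3 the results on their sharpness. Section 4 deals with (1.1) and Section 5 with (1.2). Section 6 concludes.

## 2 Semismoothness of Lipschitz Homeomorphisms in Banach Spaces

Let $E$ and $Y$ be real Banach spaces and $\mathcal L(E,Y)$ the space of bounded linear operators. Let $\mathcal O\subseteq E$ be open and $\Phi:\mathcal O\to Y$ locally Lipschitz. For a locally Lipschitz real function $\psi$, Clarke's directional derivative is

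$$\psi^\circ(x;h):=\limsup_{x'\to x,\ s\downarrow0}\frac{\psi(x'+sh)-\psi(x')}{s}.$$

It is upper semicontinuous in $x$ [4]. Fix $x_0\in\mathcal O$ and put

$$r_\Phi(h):=\sup_{\|y^*\|\le1}\Big\{(y^*\circ\Phi)^\circ(x_0+h;h)-\langle y^*,\Phi(x_0+h)-\Phi(x_0)\rangle\Big\}.$$

In finite dimensions, Clarke's chain rule [4, Theorem 2.6.6] gives

$$r_\Phi(h)=\max_{V\in\partial\Phi(x_0+h)}\|\Phi(x_0+h)-\Phi(x_0)-Vh\|,$$

where $\partial\Phi$ is the generalized Jacobian.

We call $\Phi$ *B-differentiable* at $x_0$ if $\Phi(x_0+h)=\Phi(x_0)+\Phi'(h)+o(\|h\|)$ for a positively homogeneous map $\Phi'$. In finite dimensions this is the same as directional differentiability [21]. The following notions therefore reduce to those of [14, 15, 19].

**Definition 2.1.** *At $x_0$, the map $\Phi$ is*

*(i) G-semismooth if $r_\Phi(h)=o(\|h\|)$;*

*(ii) semismooth if it is G-semismooth and B-differentiable;*

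*(iii) semismooth of order $\gamma\in(0,1]$ if $r_\Phi(h)=O(\|h\|^{1+\gamma})$.*

Order one is strong semismoothness. Throughout, $\mathcal P$ stands for any one of these properties.

**Definition 2.2.** *A map $D:\mathcal O\to\mathcal L(E,Y)$ is a Newton derivative of $\Phi$ on $\mathcal O$ if, for every $x\in\mathcal O$,*

$$\Phi(x+h)-\Phi(x)-D(x+h)h=o(\|h\|).$$

*If such a $D$ exists, $\Phi$ is Newton differentiable on $\mathcal O$.*

It matters that one $D$ serves all points, since at a single point every Lipschitz map satisfies such an estimate for some $D$ [3].

We first describe semismoothness without derivatives. Set

$$\Delta_\Phi(h,t):=\big\|\Phi(x_0+th)-\Phi(x_0)-t[\Phi(x_0+h)-\Phi(x_0)]\big\|,\qquad \delta_\Phi(h):=\limsup_{t\downarrow1}\frac{\Delta_\Phi(h,t)}{t-1}.$$

A *gauge* is a continuous nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$. Any quantity that is $o(\|h\|)$ is bounded near $0$ by $\sigma(\|h\|)$ for some gauge with $\sigma(t)=o(t)$. Part (i) below is in the spirit of the characterization by directional derivatives in [19, Theorem 2.3].

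**Lemma 2.1.** *Let $\Phi$ be Lipschitz on the open ball of radius $\varrho$ about $x_0$.*

*(i) For a gauge $\sigma$, we have $r_\Phi(h)\le\sigma(\|h\|)$ for all $\|h\|<\varrho$ if and only if $\delta_\Phi(h)\le\sigma(\|h\|)$ for all $\|h\|<\varrho$.*

*(ii) $\Phi$ is B-differentiable at $x_0$ if and only if $\sup_{0<t\le1}\Delta_\Phi(h,t)/t=o(\|h\|)$.*

*(iii) Semismoothness of order $\gamma>0$ implies semismoothness.*

**Proof.** We may take $x_0=0$ and $\Phi(0)=0$.

(i) Fix $h$ and $\|y^*\|\le1$, and let $g(t):=\langle y^*,\Phi(th)\rangle$. If $g$ is differentiable at $t>0$, then $tg'(t)$ is the directional derivative of $y^*\circ\Phi$ at $th$ in the direction $th$. Hence

$$tg'(t)-g(t)\le\min\{r_\Phi(th),\delta_\Phi(th)\}.$$

Either of the two inequalities in (i) thus gives $(g(t)/t)'\le\sigma(t\|h\|)t^{-2}$ almost everywhere. Integrating and taking the supremum over $y^*$, we obtain, for $0<t_1\le t_2$ and $t_2\|h\|<\varrho$,

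$$\Big\|\frac{\Phi(t_2h)}{t_2}-\frac{\Phi(t_1h)}{t_1}\Big\|\le\int_{t_1}^{t_2}\frac{\sigma(t\|h\|)}{t^2}\,dt.\tag{2.1}$$

It remains to deduce both inequalities from (2.1). Taking $t_1=1$ gives $\Delta_\Phi(h,t)\le(t-1)\sigma(t\|h\|)$ for $t>1$, so $\delta_\Phi(h)\le\sigma(\|h\|)$. By the Lipschitz property,

$$(y^*\circ\Phi)^\circ(h;h)=\limsup_{h'\to h,\ s\downarrow0}\frac{\langle y^*,\Phi(h'+sh')-\Phi(h')\rangle}{s}.$$

The quotient is at most $\langle y^*,\Phi(h')\rangle+\sigma((1+s)\|h'\|)$. Therefore $r_\Phi(h)\le\sigma(\|h\|)$.

(ii) Necessity follows by inserting the expansion of $\Phi$. Conversely, for fixed $h$ and $0<t'\le t$, the condition gives

$$\|\Phi(t'h)/t'-\Phi(th)/t\|=\Delta_\Phi(th,t'/t)/t'\to0\qquad(t\downarrow0).$$

Thus $\Phi'(h):=\lim_{t\downarrow0}\Phi(th)/t$ exists. It is positively homogeneous, and the condition yields $\Phi(h)-\Phi'(h)=o(\|h\|)$.

(iii) Take $\sigma(t)=ct^{1+\gamma}$ and $t_2=1$ in (2.1). Then $\Delta_\Phi(h,t)/t\le(c/\gamma)\|h\|^{1+\gamma}$ for $0<t\le 1$, and (ii) applies. □

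**Lemma 2.2.** *Property $\mathcal P$ is preserved by composition and by forming pairs of maps. A $C^1$ map is semismooth, and a map with a locally Lipschitz derivative is semismooth of order one.*

**Proof.** Let $\Theta$ have Lipschitz constant $L$ near $\Phi(x_0)$. For small $h$ and $0<t\le2$,

$$\Delta_{\Theta\circ\Phi}(h,t)\le L\Delta_\Phi(h,t)+\Delta_\Theta\big(\Phi(x_0+h)-\Phi(x_0),t\big).$$

Lemma 2.1 now settles compositions, and pairs are immediate. For a $C^1$ map, $r_\Phi(h)=\|\Phi(x_0+h)-\Phi(x_0)-J\Phi(x_0+h)h\|$, which gives the last assertions. □

A Banach space $Y$ is *complemented in its bidual* if there is a bounded linear projection $P$ of $Y^{**}$ onto $Y$. Reflexive spaces, dual spaces and $L^1[0,1]$ have this property, while $c_0$ and $C[0,1]$ do not; see [1].

The next lemma was proved in finite dimensions by Gfrerer and Outrata [7]. The averaging used in part (ii) goes back to Lindenstrauss [13]; compare the generalized Jacobian of Páles and Zeidan [16].

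**Lemma 2.3.** *Let $\Phi:\mathcal O\to Y$ be locally Lipschitz.*

*(i) If $\Phi$ is Newton differentiable on $\mathcal O$, then it is G-semismooth at every point of $\mathcal O$.*

*(ii) If $P$ projects $Y^{**}$ onto $Y$, there is a locally bounded $D:\mathcal O\to\mathcal L(E,Y)$ such that, for every base point $x_0$ and every $x_0+h\in\mathcal O$,*

$$\|\Phi(x_0+h)-\Phi(x_0)-D(x_0+h)h\|\le\|P\|\,r_\Phi(h).\tag{2.2}$$

*In particular, the converse of (i) then holds.*

**Proof.** (i) Take $x_0=0$ and $\Phi(0)=0$. Choose a gauge $\sigma(t)=o(t)$ with $\|\Phi(h)-D(h)h\|\le\sigma(\|h\|)$ for small $h$. Newton differentiability at the point $h$ gives, as $t\downarrow1$,

$$\Phi(th)-t\Phi(h)=(t-1)[D(th)h-\Phi(h)]+o(t-1).$$

Also $\|D(th)h-\Phi(th)/t\|\le\sigma(t\|h\|)/t$. Hence $\delta_\Phi(h)\le\sigma(\|h\|)$, and Lemma 2.1 applies.

(ii) Fix $x\in\mathcal O$. For a finite dimensional subspace $M\subseteq E$ and small $\eta>0$, take a smooth probability density $\varphi$ on $M$ supported in the ball of radius $\eta$. Let $V_{M,\eta}\in\mathcal L(M,Y)$ be the derivative at $0$ of the smooth map

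$$m\mapsto\int_M\Phi(x+m+m')\varphi(m')\,dm'.$$

Its norm is at most the Lipschitz constant of $\Phi$ on the ball of radius $2\eta$ about $x$. By Fatou's lemma,

$$\langle y^*,V_{M,\eta}h\rangle\le\sup_{\|x'-x\|\le\eta}(y^*\circ\Phi)^\circ(x';h)\qquad(h\in M,\ y^*\in Y^*).$$

Direct the pairs $(M,\eta)$ by increasing $M$ and decreasing $\eta$, and fix an ultrafilter refining this order. Let $Vh\in Y^{**}$ be the weak* limit of $V_{M,\eta}h$. Then $V$ is linear, and its norm is bounded by every local Lipschitz constant of $\Phi$ at $x$. Upper semicontinuity gives $\langle Vh,y^*\rangle\le(y^*\circ\Phi)^\circ(x;h)$.

If $x=x_0+h$, it follows that $Vh-[\Phi(x)-\Phi(x_0)]$ has norm at most $r_\Phi(h)$ in $Y^{**}$. Put $D(x):=PV$. □

We now state the implicit function theorem. It allows the norm gap that is usual in function spaces.

**Assumption 2.1.** *$X,X_0,U,Y$ are Banach spaces, and $X$ is continuously embedded in $X_0$ (possibly $X_0=X$). The map $H:\mathcal O\to Y$ is locally Lipschitz on an open set $\mathcal O\subseteq X\times U$. The map $x(\cdot):\mathcal N\to X$ is locally Lipschitz on an open set $\mathcal N\subseteq U$, with $(x(u),u)\in\mathcal O$ and $H(x(u),u)=0$. For some $\kappa$,*

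$$\|x-x(u)\|_{X_0}\le\kappa\|H(x,u)\|\qquad\text{whenever }(x,u)\in\mathcal O,\ u\in\mathcal N.\tag{2.3}$$

**Theorem 2.1.** *Let Assumption 2.1 hold, and regard $x(\cdot)$ as a map into $X_0$.*

*(i) If $H$ has property $\mathcal P$ at $(x(u_0),u_0)$, then $x(\cdot)$ has property $\mathcal P$ at $u_0$.*

*(ii) If $H$ is Newton differentiable on $\mathcal O$ and $X_0$ is complemented in its bidual, then $x(\cdot)$ has a locally bounded Newton derivative on $\mathcal N$.*

**Proof.** (i) Let $w_0:=(x(u_0),u_0)$. For small $h$ put $w:=(x(u_0+h)-x(u_0),h)$, so that $\|w\|\le L\|h\|$ for a constant $L$. Since $H$ vanishes at $w_0$ and at $w_0+w$, we have $\Delta_H(w,t)=\|H(w_0+tw)\|$. The parameter component of $w_0+tw$ is $u_0+th$. Applying (2.3) at this point gives

$$\Delta_{x(\cdot)}(h,t)\le\kappa\,\Delta_H(w,t),\qquad 0<t\le2.$$

By Lemma 2.1(i), a gauge $\sigma$ that bounds $r_H$ near $0$ yields the gauge $t\mapsto\kappa\sigma(Lt)$ for $r_{x(\cdot)}$. By Lemma 2.1(ii), B-differentiability is inherited as well.

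(ii) By Lemma 2.3(i) and part (i), $x(\cdot)$ is G-semismooth at every point of $\mathcal N$. Now apply Lemma 2.3(ii). □

By a *Lipschitz homeomorphism* we mean a Lipschitz bijection between open sets whose inverse is Lipschitz. Local versions follow by restriction.

**Theorem 2.2.** *Let $X,Y$ be Banach spaces and $\Psi:\mathcal O\subseteq X\to\Psi(\mathcal O)\subseteq Y$ a Lipschitz homeomorphism.*

*(i) $\Psi$ has property $\mathcal P$ at $x_0\in\mathcal O$ if and only if $\Psi^{-1}$ has property $\mathcal P$ at $\Psi(x_0)$.*

*(ii) If $X$ is complemented in its bidual and $\Psi$ is Newton differentiable on $\mathcal O$, then $\Psi^{-1}$ is Newton differentiable on $\Psi(\mathcal O)$.*

**Proof.** Apply Theorem 2.1 to $H(x,y):=\Psi(x)-y$. Condition (2.3) holds with the Lipschitz constant of $\Psi^{-1}$. For the converse in (i), exchange $\Psi$ and $\Psi^{-1}$. □

In finite dimensions, Theorem 2.2(i) is [14, Theorem 2.2], and the G-semismooth case of Theorem 2.1(i) belongs to the semismooth* calculus of [2].

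Theorem 2.2 also has a version with a norm gap. Suppose that $X$ and $Y$ embed continuously in Banach spaces $X_0$ and $Y_0$, and that $\Psi$ and $\Psi^{-1}$ are Lipschitz for these weaker norms too. The same proof then applies to $\Psi:\mathcal O\to Y_0$ and $\Psi^{-1}:\Psi(\mathcal O)\to X_0$, with the bidual condition placed on $X_0$.

Finally, let $\tilde D$ be a Newton derivative of $\Psi^{-1}$. By Definition 2.2, the iteration

$$x^{+}=x-\tilde D(\Psi(x))[\Psi(x)-y]$$

converges locally superlinearly to $\Psi^{-1}(y)$ for each $y\in\Psi(\mathcal O)$. Theorem 2.2(ii) asserts that such an iteration exists, although its proof does not compute $\tilde D$.

## 3 Sharpness of the Inverse and Implicit Function Theorems

The examples in this section come from one construction. Ives and Preiss [10] obtained Lipschitz homeomorphisms of $\ell^2$ with a nonsurjective Gâteaux derivative, and we borrow the idea of approaching such an operator slowly through invertible ones. We do this along a compact set with so many secant directions that every Newton derivative is forced to come close to the limit operator.

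**Assumption 3.1.** *$X$ is a Banach space, $M\ge1$, and the following hold.*

*(a) $\pi_1,\pi_2,\dots$ are finite rank projections that separate points, with $\|\pi_k\|\le1$ and $\pi_j\pi_k=\pi_k\pi_j=\pi_j$ for $j\le k$.*

*(b) $T_s$, $s\ge1$, is a $C^1$ path of invertible operators with $\|T_s\|,\|T_s^{-1}\|,\|\dot T_s\|\le M$, and $T_s-I=(T_s-I)\pi_k$ for $s\le k$.*

*(c) $T\in\mathcal L(X,X)$ has $\|T\|\le M$, and $Z_k\subseteq\pi_kX$ are increasing subspaces such that $T_s=T$ on $Z_k$ for $s\ge k$.*

Let $Z$ be the closure of $\bigcup_kZ_k$.

**Proposition 3.1.** *Under Assumption 3.1, there is a Newton differentiable Lipschitz homeomorphism $\Psi:X\to X$ with $\Psi(0)=0$ and the following property. If $D$ is a Newton derivative of $\Psi$ on a neighborhood of $0$, or $\tilde D$ is one of $\Psi^{-1}$, then, respectively,*

$$\inf_x\|(D(x)-T)|_Z\|=0,\qquad \inf_y\|(\tilde D(y)T-I)|_Z\|=0.\tag{3.1}$$

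**Proof.** *Step 1: a compact set and cutoff functions.* Put $\epsilon_k:=1/(2M^2k)$. Let $N_k$ be a finite $1/k$-net of the closed unit ball of $Z_k$ that contains $0$. Start with $C_1:=\{0\}$ and $R_1:=1$.

Given a finite set $C_k\subseteq Z_k$ and $R_k>0$, let $d_k(x):=\operatorname{dist}(\pi_{k+1}x,C_k)$. There are $r_k\in(0,R_k)$ and a $C^1$ function $\chi_k:X\to[0,1]$ with

$$\chi_k=1\text{ where }d_k\le r_k,\qquad \chi_k=0\text{ where }d_k\ge R_k,\qquad d_k\|J\chi_k\|\le\epsilon_k.\tag{3.2}$$

To see this, take $r_k:=(R_k/4)e^{-2/\epsilon_k}$. On the finite dimensional space $\pi_{k+1}X$, mollify the function

$$\min\big\{1,\max\{0,(\epsilon_k/2)\log(R_k/(2d_k))\}\big\}$$

with radius $r_k$, and compose the result with $\pi_{k+1}$. Then define

$$C_{k+1}:=C_k+(r_k/4)N_k\subseteq Z_k,\qquad R_{k+1}:=\epsilon_kr_k\le r_k/2.$$

Since $d_k\le d_{k+1}+r_k/4$, we have $\chi_k(x)=1$ whenever $\chi_{k+1}(x)>0$. Thus, for each $x$, the sequence $\chi_1(x),\chi_2(x),\dots$ is zero after its first term that is less than one.

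The set

$$C:=\Big\{\sum_{i\ge1}(r_i/4)n_i\ \Big|\ n_i\in N_i\Big\}\subseteq Z$$

is compact and contains every $C_k$. For $x_0\in C$, let $c_k\in C_k$ be the sum of the first $k-1$ terms of its series. Then

$$\|x_0-c_k\|\le r_k/2,\tag{3.3}$$

so $\chi_k=1$ near $x_0$.

Conversely, suppose that $d_k(x)\le R_k$ for all $k$. Then a subsequence of $\pi_{k+1}x$ converges to some $c\in C$. Hence $\pi_jx=\pi_jc$ for all $j$, and $x=c$. It follows that near any point outside $C$ only finitely many $\chi_k$ are nonzero. So $s(x):=1+\sum_k\chi_k(x)$ is $C^1$ on $X\setminus C$, and $s(x)\to\infty$ as $x$ approaches a point of $C$.

*Step 2: the homeomorphism.* For $k\le s\le k+1$, the operator $\dot T_s$ vanishes on $Z_k$ and equals $\dot T_s\pi_{k+1}$. Therefore

$$\|\dot T_sx\|\le Md_k(x)\qquad(k\le s\le k+1).\tag{3.4}$$

Let $s_l:=1+\chi_1+\dots+\chi_l$ and $\Psi_l(x):=T_{s_l(x)}x$. At a given $x$, at most one $J\chi_k(x)$ with $k\le l$ is nonzero, and then $k<s_l(x)<k+1$. In that case (3.2) and (3.4) give

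$$\|J\Psi_l(x)-T_{s_l(x)}\|\le M\epsilon_k\le1/(2M).\tag{3.5}$$

Otherwise $J\Psi_l(x)=T_{s_l(x)}$. So $J\Psi_l$ and its inverse are bounded by $2M$.

By the Hadamard-Lévy theorem, a $C^1$ map between Banach spaces whose derivatives have uniformly bounded inverses is a global diffeomorphism [18]. Hence $\Psi_l$ is bijective, and $\Psi_l$ and $\Psi_l^{-1}$ are $2M$-Lipschitz.

By (3.4), $\|\Psi_l(x)-\Psi_{l-1}(x)\|\le MR_l$ for all $x$. The inverses therefore differ by at most $2M^2R_l$. As $\sum_lR_l<\infty$, both sequences converge uniformly, and the limit $\Psi$ is a Lipschitz homeomorphism of $X$. Since $T_sx\to Tx$ for $x\in Z$, we have

$$\Psi(x)=T_{s(x)}x\quad(x\notin C),\qquad \Psi(x)=Tx\quad(x\in C).$$

*Step 3: Newton differentiability.* Put $D_0:=J\Psi$ outside $C$ and $D_0:=T$ on $C$. Since $\Psi$ is $C^1$ outside $C$, only base points $x_0\in C$ need attention. If $x\in C$, then $\Psi(x)-\Psi(x_0)-D_0(x)(x-x_0)=0$.

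Let $x\notin C$, and choose $k$ with $k\le s(x)<k+1$. Then $\chi_k(x)<1$, so $d_k(x)>r_k$, and (3.3) gives $\|x-x_0\|\ge r_k/2$. Consequently

$$\|x_0-c_{k+1}\|\le r_{k+1}/2\le\epsilon_k\|x-x_0\|.$$

Because $T_{s(x)}=T$ on $Z_k$ and $c_{k+1}\in Z_k$, estimate (3.5) yields

$$\begin{aligned}\|\Psi(x)-\Psi(x_0)-D_0(x)(x-x_0)\|&\le\|(T_{s(x)}-T)(x_0-c_{k+1})\|+M\epsilon_k\|x-x_0\|\\&\le3M\epsilon_k\|x-x_0\|.\end{aligned}$$

As $x\to x_0$ we have $k\to\infty$. Thus $D_0$ is a Newton derivative.

*Step 4: proof of (3.1).* Let $C'$ be the intersection of $C$ with a small open ball about $0$. For $x\in C'$, let $A(x)$ be $(D(x)-T)|_Z$ in the first case and $(\tilde D(Tx)T-I)|_Z$ in the second. Since $\Psi=T$ on $C$, in both cases and for every $x_0\in C'$,

$$A(x)(x-x_0)=o(\|x-x_0\|)\qquad(x\to x_0,\ x\in C').$$

Fix $\eta>0$. The sets

$$C^m:=\{x_0\in C'\mid \|A(x)(x-x_0)\|\le\eta\|x-x_0\|\text{ for all }x\in C'\text{ with }\|x-x_0\|<1/m\}$$

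are closed in $C'$ and cover it. By Baire's theorem, some $C^m$ has a point $x=\sum_i(r_i/4)n_i$ in its interior relative to $C'$.

For large $k$ and every $n\in N_k$, the point $x_0:=x+(r_k/4)(n-n_k)$ lies in $C^m$ and within distance $1/m$ of $x$. Hence $\|A(x)(n-n_k)\|\le2\eta$. Since $0\in N_k$, this implies $\|A(x)n\|\le4\eta$ for all $n\in N_k$. Every point of the unit ball of $Z$ is a limit of points taken from the sets $N_k$, so $\|A(x)\|\le4\eta$. □

Below, $\vartheta:[0,1]\to[0,1]$ is a fixed $C^1$ function with $\vartheta(0)=0$, $\vartheta(1)=1$ and $\vartheta'(0)=\vartheta'(1)=0$.

**Theorem 3.1.** *There is a Lipschitz homeomorphism $\Psi$ of $\ell^2$ such that $\Psi$ and $\Psi^{-1}$ are Newton differentiable on $\ell^2$, but every Newton derivative of $\Psi$ on any neighborhood of $0$ takes a nonsurjective value.*

**Proof.** Let $\pi_k$ be the projection onto the first $k$ coordinates, $T$ the shift $Te_i=e_{i+1}$, and $Z_k:=\operatorname{span}\{e_i\mid i<k\}$. Let $\rho_k(\theta)$ be the rotation through the angle $\theta$ that turns $e_k$ towards $e_{k+1}$ and fixes the other basis vectors. Define

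$$T_1:=I,\qquad T_s:=T_k\,\rho_k\big(\tfrac{\pi}{2}\vartheta(s-k)\big)\quad(k\le s\le k+1).\tag{3.6}$$

These operators are orthogonal, and $T_se_i=e_{i+1}$ for $i<k\le s$. Assumption 3.1 holds with $Z=\ell^2$.

Take $\Psi$ from Proposition 3.1. Its inverse is Newton differentiable by Theorem 2.2. Any Newton derivative $D$ of $\Psi$ near $0$ has a value with $\|D(x)-T\|<1$. Since $T^*T=I$, the operator $T^*D(x)$ is then invertible. If $D(x)$ were surjective, $T^*$ would be injective, which is false. □

Thus Theorem 2.2(ii) covers maps to which no theorem requiring invertible Newton derivatives can be applied, whichever derivative is chosen. We next consider the bidual condition.

**Theorem 3.2.** *For a Banach space $B$ with a Schauder basis, the following are equivalent.*

*(a) $B$ is complemented in its bidual.*

*(b) Whenever Assumption 2.1 holds with $X=X_0=B$ and $H$ is Newton differentiable on $\mathcal O$, the map $x(\cdot)$ is Newton differentiable on $\mathcal N$.*

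*If (a) fails, there are a Banach space $W$ and a Newton differentiable Lipschitz homeomorphism of $B\times W$ whose inverse is not Newton differentiable on any neighborhood of $0$.*

**Proof.** Theorem 2.1 shows that (a) implies (b). Suppose that (a) fails. Renorm $B$ so that its basis $(e_i)$ is monotone. For a scalar sequence $w$, put $P_kw:=\sum_{i\le k}w_ie_i$. Let $W$ be the Banach space of sequences with $\|w\|:=\sup_k\|P_kw\|<\infty$. It contains $B$ isometrically.

There is no bounded projection of $W$ onto $B$. Indeed, if $e_i^*$ are the coordinate functionals, then $\xi\mapsto(\langle\xi,e_i^*\rangle)_i$ maps $B^{**}$ boundedly into $W$ and is the identity on $B$. Composing it with such a projection would give (a).

For $k\le s\le k+1$, let $P_s:=P_k+\vartheta(s-k)(P_{k+1}-P_k)$. On $B\times W$ with the maximum norm, define

$$\pi_k(z,w):=(P_kz,P_kw),\qquad T_s(z,w):=(z-P_sw,w),\qquad T(z,w):=(0,w),$$

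and $Z_k:=\{(z,z)\mid z\in P_kB\}$. Assumption 3.1 holds with $Z=\{(z,z)\mid z\in B\}$. Let $\Psi$ be the map constructed in Proposition 3.1.

If $\Psi^{-1}$ had a Newton derivative near $0$, then (3.1) would give a bounded operator $R$ with

$$\|R(0,z)-(z,z)\|\le\|z\|/2\qquad(z\in B).$$

The first component of $R(0,\cdot)$ would be an operator $Q:W\to B$ whose restriction to $B$ is invertible. Then $(Q|_B)^{-1}Q$ would project $W$ onto $B$, a contradiction. This proves the last assertion.

By construction, $\Psi(z,w)=(\Psi^{(1)}(z,w),w)$. The map $H(z,(a,w)):=\Psi^{(1)}(z,w)-a$ is Newton differentiable and satisfies Assumption 2.1 with $U=B\times W$. Its implicit function is the first component of $\Psi^{-1}$. That component is not Newton differentiable, because the second component is linear. So (b) fails. □

Theorem 3.2 applies to $c_0$, where $W=\ell^\infty$, and to $C[0,1]$. In these examples the inverse is still G-semismooth at every point, by Lemma 2.3(i) and Theorem 2.2(i).

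Our last example explains the use of B-differentiability in Definition 2.1.

**Example 3.1.** Take $T_s$ from (3.6) and $s(t):=1+\log(1+\log(1/t))$. On the open unit ball of $\ell^2$, let $\Psi(x):=T_{s(\|x\|)}x$ and $\Psi(0):=0$. This map preserves norms, and its inverse is $y\mapsto T_{s(\|y\|)}^{-1}y$. Both maps are Lipschitz because $t|s'(t)|\le1$.

Since $ts'(t)\to0$ as $t\downarrow0$, we have $J\Psi(x)x-\Psi(x)=o(\|x\|)$. Also $\Psi(th)/t\to Th$ for every $h$. So $\Psi$ is G-semismooth and directionally differentiable at $0$. However, $\Psi^{-1}(te_1)/t=\pm e_k$ when $s(t)=k$, so $\Psi^{-1}$ is not directionally differentiable at $0$.

## 4 Semismoothness of Solutions to Generalized Equations

Return to (1.1), with $X,Y$ Hilbert spaces, $U$ a Banach space, and $K$ any nonempty closed convex set. Assume that $F$, $G$ and $J_xG:X\times U\to\mathcal L(X,Y)$ are locally Lipschitz. Let $H(x_0,\lambda_0,u_0)=0$ and $z_0:=G(x_0,u_0)+\lambda_0$.

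**Assumption 4.1.** *The map $\Psi(x,\lambda,u):=(H(x,\lambda,u),u)$ is a Lipschitz homeomorphism near $(x_0,\lambda_0,u_0)$.*

In finite dimensions, this is equivalent to Kummer's nonsingularity condition, which is the hypothesis of [14, Theorem 3.1]. For $F$ of class $C^1$ and $G$ of class $C^2$, it follows from strong regularity by Robinson's theorem [20]. Write $S(q,u)$ for the local solution $(x,\lambda)$ of $H(x,\lambda,u)=q$.

**Theorem 4.1.** *Let Assumption 4.1 hold.*

*(i) Suppose that $F$, $G$ and $J_xG$ have property $\mathcal P$ at $(x_0,u_0)$. Then $S$ has property $\mathcal P$ at $(0,u_0)$ if and only if $\Pi_K$ has it at $z_0$. In that case $S(0,\cdot)$ has property $\mathcal P$ at $u_0$.*

*(ii) Suppose that $F$, $G$ and $J_xG$ are Newton differentiable near $(x_0,u_0)$. Then $S$ is Newton differentiable near $(0,u_0)$ if and only if $\Pi_K$ is Newton differentiable near $z_0$.*

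**Proof.** (i) The map $(A,\lambda)\mapsto A^*\lambda$ is bounded and bilinear. By Lemma 2.2, property $\mathcal P$ therefore passes from $\Pi_K$ to $H$. It also passes from $H$ to $\Pi_K$, because the second component $H_2$ of $H$ satisfies

$$\Pi_K(z)=G(x_0,u_0)-H_2(x_0,\,z-G(x_0,u_0),\,u_0).$$

Since $\Psi^{-1}(q,u)=(S(q,u),u)$, the equivalence follows from Theorem 2.2(i). The statement on $S(0,\cdot)$ follows from Lemma 2.2.

(ii) Apply (i), for G-semismoothness, at all nearby points; its proof does not use $q=0$. Both $S$ and $\Pi_K$ take values in Hilbert spaces, so Lemma 2.3 completes the proof. □

Applied to the reduced problem of [14], part (i) contains the semismoothness assertions of [14, Theorem 3.1]. It requires neither finite dimension nor cone reducibility, and it shows that the hypothesis on the projector is necessary for the perturbed solution map $S$.

In function spaces, $\Pi_K$ is often semismooth only on a smaller space. For example, the projector onto a box is Newton differentiable from $L^p$ to $L^2$ for $p>2$ on a bounded domain [9, 22]. The following result covers this situation.

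**Corollary 4.1.** *Let $K\subseteq X$ be nonempty, closed and convex. Let $F$ be Lipschitz, and strongly monotone in $x$ uniformly in $u$. Denote by $x(u)$ the solution of $0\in F(x,u)+N_K(x)$. Let $E$ be a Banach space continuously embedded in $X$, and let $\rho>0$. Suppose that $\Phi(x,u):=x-\rho F(x,u)$ is a locally Lipschitz map into $E$ with property $\mathcal P$ at $(x(u_0),u_0)$. If $\Pi_K:E\to X$ has property $\mathcal P$ at $\Phi(x(u_0),u_0)$, then $x(\cdot)$ has it at $u_0$.*

**Proof.** Let $L$ and $\mu$ be the Lipschitz and monotonicity constants, and let $r:=x-\Pi_K(\Phi(x,u))$. Adding the variational inequalities that define $x-r$ and $x(u)$ gives

$$\langle\rho F(x,u)-\rho F(x(u),u)-r,\ x-r-x(u)\rangle\le0.$$

Hence $\|x-x(u)\|\le(1+\rho L)(\rho\mu)^{-1}\|r\|$. This is (2.3) for the map $(x,u)\mapsto r$, and it also shows that $x(\cdot)$ is Lipschitz. Apply Lemma 2.2 and Theorem 2.1. □

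## 5 The Moreau-Yosida Regularization

Let $X$ be a Hilbert space, let $x(u)$ be the minimizer in (1.2), and put $t(u):=f(x(u))$. By Moreau's theory, $x(\cdot)$ is nonexpansive and $\nabla\hat f_\varepsilon(u)=\varepsilon(u-x(u))\in\partial f(x(u))$. In particular,

$$t(u)=\hat f_\varepsilon(u)-\frac{\varepsilon}{2}\|u-x(u)\|^2\tag{5.1}$$

is locally Lipschitz.

Let $\Omega:=\operatorname{epi}f$. For $z=(z_x,z_t)\in X\times\mathbb R$, define $\tau(z):=\Pi_\Omega(z)_t-z_t$. The set $\Sigma:=\{z\mid\tau(z)>0\}$ is open. For $u\in X$ and $\tau>0$, put

$$\Xi(u,\tau):=\big(x(u)+\tau\varepsilon(u-x(u)),\ t(u)-\tau\big).$$

**Lemma 5.1.** *$\Xi$ is a locally Lipschitz bijection of $X\times(0,\infty)$ onto $\Sigma$, with locally Lipschitz inverse*

$$\Theta(z):=\Big(\Pi_\Omega(z)_x+\frac{z_x-\Pi_\Omega(z)_x}{\varepsilon\,\tau(z)},\ \tau(z)\Big).$$

*Moreover,*

$$\Pi_\Omega(\Xi(u,\tau))=(x(u),t(u)).\tag{5.2}$$

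**Proof.** The vector $(\varepsilon(u-x(u)),-1)$ is normal to $\Omega$ at $(x(u),t(u))$. This gives (5.2), and therefore $\Xi(u,\tau)\in\Sigma$ and $\Theta(\Xi(u,\tau))=(u,\tau)$.

Conversely, let $z\in\Sigma$, $(\bar x,\bar t):=\Pi_\Omega(z)$ and $(u,\tau):=\Theta(z)$. The vector $(z_x-\bar x,-\tau)$ is normal to $\Omega$ at $(\bar x,\bar t)$, and $\tau>0$. Hence $\bar t=f(\bar x)$ and

$$\varepsilon(u-\bar x)=(z_x-\bar x)/\tau\in\partial f(\bar x).$$

Thus $\bar x=x(u)$ and $\Xi(u,\tau)=z$. The local Lipschitz properties follow from the formulas and (5.1). □

**Theorem 5.1.** *For any lower semicontinuous proper convex $f$ on a Hilbert space and any $u_0\in X$, the following are equivalent.*

*(a) $x(\cdot)$, or equivalently $\nabla\hat f_\varepsilon$, has property $\mathcal P$ at $u_0$.*

*(b) $\Pi_\Omega$ has property $\mathcal P$ at $(u_0,\,t(u_0)-1/\varepsilon)$.*

*(c) $\Pi_\Omega$ has property $\mathcal P$ at $\Xi(u_0,\tau)$ for every $\tau>0$.*

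*Furthermore, $x(\cdot)$ is Newton differentiable on $X$ if and only if $\Pi_\Omega$ is Newton differentiable on $\Sigma$.*

**Proof.** Assume (a), and let $\tau>0$. Since $\hat f_\varepsilon$ has a Lipschitz gradient, (5.1) and Lemma 2.2 show that $t(\cdot)$ has property $\mathcal P$ at $u_0$. So does $\Xi$ at $(u_0,\tau)$. By Theorem 2.2, $\Theta$ has it at $\Xi(u_0,\tau)$. By (5.2), $\Pi_\Omega$ is the composition of $\Theta$ with $(u,\tau)\mapsto(x(u),t(u))$. This proves (c). Taking $\tau=1/\varepsilon$ gives (b).

Assume (b). The map $\Theta$ is a smooth function of $(z,\Pi_\Omega(z))$, so it has property $\mathcal P$ at $\Xi(u_0,1/\varepsilon)$. By Theorem 2.2, $\Xi$ has it at $(u_0,1/\varepsilon)$. Now (5.2) and Lemma 2.2 give (a).

The last assertion follows from the equivalence for G-semismoothness, Lemma 5.1 and Lemma 2.3. □

The relation (5.2) is classical. Friedlander, Goodwin and Hoheisel [5] use it in finite dimensions to study epigraphical projections. In [14, Theorem 4.1], the implication from (b) to (a) is proved in finite dimensions under the assumption $x(u_0)\in\operatorname{int}(\operatorname{dom}f)$. Theorem 5.1 removes both restrictions and supplies the converse. The interior condition is a real restriction in function spaces, where the domain of $f$ often has no interior points.

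## 6 Conclusions

Pointwise semismoothness, in the sense of Definition 2.1, passes to the inverse of a Lipschitz homeomorphism in all Banach spaces. Newton differentiability on open sets passes to the inverse when the space of the unknown is complemented in its bidual, even if no everywhere invertible Newton derivative exists. For implicit functions with values in a space with a Schauder basis, this condition is exact. In Hilbert spaces, these results turn the sufficient conditions of [14] for perturbed generalized equations and for the Moreau-Yosida regularization into equivalences.

Lipschitz invertibility, or the error bound (2.3), is a hypothesis of our general theorems, and the Newton derivative of the inverse is obtained by a compactness argument. It remains to find computable choices of this derivative, and to decide whether Theorem 3.2 holds for spaces without a basis.
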